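# Optimization of Parameterized Quantum Circuits with Incomplete Error Mitigation: The Error Floor and the Cost of Going Below It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gate noise biases the training of a parameterized quantum circuit, and quantum error mitigation (QEM) trades this bias for a sampling overhead $Z^2$. Consider $D$ parameters, a Polyak–Łojasiewicz constant $\mu$, and a probability $\gamma$ that the circuit suffers an unmitigated fault. Jose and Simeone showed that stochastic gradient descent reaches an error $O(D\gamma/\mu)$ without QEM, and any error with exact QEM. This paper determines the worst-case limits of all adaptive black-box optimizers, for any level of unmitigated Pauli noise. The error floor is $\Theta(\min\{\gamma,D\gamma^2/\mu\})$. Above the floor, reaching error $\delta$ takes $Z^2\exp(\Theta(\min\{D,\gamma\sqrt{D/(\mu\delta)}\}))$ measurements, up to polynomial factors. With polynomially many measurements, the floor is therefore $D\gamma^2/\mu$ up to logarithms. As a consequence, QEM can reduce the cost of training from exponential to polynomial, even at error levels that are attainable without it.

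## I. Introduction

### A. Motivation

The variational quantum eigensolver (VQE) adjusts the $D$ angles of a parameterized quantum circuit (PQC) to minimize the expectation $L(\theta)$ of an observable $H$. A noisy device supplies samples of a different function. If the noise is known, quasi-probabilistic QEM [2] recovers unbiased samples of $L$, with their range enlarged by a factor $Z$.

Jose and Simeone [1] compared the two options for stochastic gradient descent (SGD), under a Polyak–Łojasiewicz (PL) condition with constant $\mu$. Let $\|H\|\le1$, and let $\gamma$ be the probability of a fault anywhere in the circuit. Without QEM, they guarantee an error $O(\delta)$ for $\delta>4D\gamma/\mu$ [1, Thm. 4.1]. With exact QEM, they do so for every $\delta>0$ [1, Thm. 5.2].

These are sufficient conditions for one algorithm. They do not tell whether another optimizer could avoid the floor, or how well the noise must be known for QEM to remove it. Which errors can be reached in the presence of unmitigated noise, and at what cost?

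### B. Main Contributions

We split the noise into a known part, with QEM factor $Z$, and an unknown *residual* part, with total fault probability at most $\gamma$. The two theorems of [1] concern the extreme cases $Z=1$ and $\gamma=0$. The general case is governed by

$$\kappa=\gamma\sqrt{\frac{D}{\mu\delta}} .\tag{1}$$

| Target error | Optimal number of shots, up to polynomial factors | Achieved by |
|---|---|---|
| $\delta\ge16D\gamma^2/\mu$ | $Z^2$ | SGD |
| $7\gamma\le\delta<16D\gamma^2/\mu$ | $Z^2e^{\Theta(\min\{\kappa,D\})}$ | ball search (Sec. IV) |
| $\delta<\min\{\gamma/4,\ D\gamma^2/(16\mu)\}$ | infinite | no optimizer |

*Table I: Summary of the main result, Theorem 4.*

- We lower the floor guaranteed for SGD from order $D\gamma/\mu$ to order $D\gamma^2/\mu$. We prove that, in the worst case, no optimizer with polynomially many shots improves on this by more than a squared logarithm.
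- We show that errors down to $7\gamma$ are attainable however small $\mu$ is. We determine the exponent of their cost up to a constant factor.
- We deduce an exponential separation between training with and without QEM.
- With exact QEM, ball search needs only $\lceil\sqrt{D/\mu}\,\rceil$ iterations, each with $Z^2$ times polynomially many shots. The iteration bound of [1, Thm. 5.2] is at least of order $(D/\mu)\log(1/\delta)$.

### C. Related Works

Upper bounds on noise-induced floors appear in [1], [3], and those of [1] build on the analysis of biased SGD in [4]. Ding et al. [5] observed that the global PL condition assumed in [1] forces a PQC loss to be constant. They proved convergence under a sublevel-set version of it, for unbiased gradients. For $\gamma=0$, their coordinate method is cheaper than the SGD of Section III by a factor $D$. We do not optimize polynomial factors here.

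Legnini and Berberich [6] give conditions under which sufficiently weak noise moves the optimal parameters by at most a multiple of its strength. This suggests a quadratic floor locally, but the constants and the admissible noise depend on the instance.

References [7]–[9] prove lower bounds on the sampling cost of mitigation, and [10] shows that a broad class of mitigation protocols cannot cure noise-induced cost concentration without exponential resources. These works limit what QEM can do. Our exponential bound concerns the cost of leaving noise unmitigated. Black-box lower bounds for noiseless variational algorithms go back to Harrow and Napp [11].

The closest classical results are those of Risteski and Li [12] and Jin et al. [13]. They find how large a uniformly bounded perturbation can be tolerated with polynomially many queries, for convex minimization and for local minimization respectively. We borrow from them the idea of using the perturbation to hide the direction of descent. Their hard functions are not PQC losses, and their perturbations are not generated by gate noise.

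Our ball search uses trigonometric interpolation of the loss [14] and quasi-probabilistic interpolation of angles [15]; see also [16] for surrogates on small parameter regions. To our knowledge, neither the minimax floor nor the exponent in Table I was previously known.

### D. Organization

Section II defines the model. Sections III and IV give the upper bounds, and Section V the lower bounds. Section VI combines them and evaluates the benefit of QEM. The remaining proofs are in the appendices.

## II. Problem Formulation

### A. Variational Quantum Eigensolver

As in [1], the ansatz is

$$U(\theta)=U_D(\theta_D)V_D\cdots U_1(\theta_1)V_1,\qquad U_d(\theta_d)=e^{-i\theta_dG_d/2},$$

with Pauli strings $G_d$ and fixed unitaries $V_d$. The loss is $L(\theta)=\langle0|U(\theta)^\dagger HU(\theta)|0\rangle$, and $L^*$ is its global minimum. We normalize $\|H\|\le1$. The general case follows on dividing $\mu$ and $\delta$ by $\|H\|$.

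Given an initial point $\theta^0$ and a target error $\delta$, we use a local PL condition of the kind adopted in [5].

**Assumption 1.** The inequality $\|\nabla L(\theta)\|^2\ge2\mu(L(\theta)-L^*)$ holds whenever $L(\theta)\le\max\{L(\theta^0),L^*+\delta\}$.

Throughout, $0<\mu\le D/4$, $0<\delta\le1/4$ and $0\le\gamma\le1/2$.

### B. Noisy Quantum Gates

After each gate the optimizer may insert any Pauli string. Two Pauli channels then act.

- The *known* channel $\mathcal E$ is invertible and acts on a fixed set of qubits.
- The *residual* channel $\mathcal F$ is unknown. It applies a non-identity string with some probability $\epsilon$, and its level $1-(1-\epsilon)^D$ is at most $\gamma$.

We write Pauli strings, up to phase, as vectors over $\mathbb Z_2$. Let $p$ be the error distribution of $\mathcal E$, let $q$ be its inverse under convolution, and set $Z=\|q\|_1^D$. We use the convention $\operatorname{sgn}0=1$.

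Training without QEM corresponds to $\mathcal E=\mathrm{id}$, and exact QEM to $\mathcal F=\mathrm{id}$. The cases in between describe a calibration that misses part of the noise.

### C. Optimizers

In one *shot*, the optimizer selects the angles and the inserted strings, runs the circuit, and receives the outcome of a measurement of $H$. Its choices may be random and adaptive. It knows $D,\mu,\delta,\gamma,\theta^0$, the number of qubits, and $\mathcal E$. Everything else, including $H$, is accessible only through shots.

Let $N^*$ be the least $N$ for which some optimizer with $N$ shots returns $\hat\theta$ satisfying

$$\Pr[L(\hat\theta)-L^*\le\delta]\ge2/3$$

on every instance obeying Assumption 1, with any number of qubits. If there is no such $N$, we set $N^*=\infty$.

## III. Impact of Weak Residual Noise

This section treats the regime $\kappa\le1/4$.

### A. Estimating the Gradient

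Following [2], draw strings $s_1,\dots,s_D$ independently from $|q|/\|q\|_1$, insert $s_d$ after gate $d$, and multiply the outcome by $Z\prod_d\operatorname{sgn}q(s_d)$. Call the result $Y(\theta)$, and write $\widetilde L(\theta)=\mathbb E\,Y(\theta)$. Note that $|Y(\theta)|\le Z$. The strings are drawn afresh for each shot.

The $d$th entry of the gradient estimate $\hat g$ is the average of $N_m$ independent copies of

$$\tfrac12\big[Y(\theta+\tfrac\pi2e_d)-Y(\theta-\tfrac\pi2e_d)\big].$$

### B. Properties of the Gradient Estimate

**Lemma 1.** In each variable, $L$ and $\widetilde L$ are linear combinations of $1,\cos\theta_d,\sin\theta_d$. Moreover, $\mathbb E\hat g=\nabla\widetilde L$, and at every point

$$\|\nabla L\|\le\sqrt D,\qquad\|\nabla^2L\|\le D,\qquad|\widetilde L-L|\le2\gamma,\qquad\|\nabla\widetilde L-\nabla L\|^2\le4D\gamma^2 .$$

*Proof:* See Appendix A.

The first two bounds are standard. The last one replaces the bound $4D\gamma$ of [1, Lemma 4.1].

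### C. Convergence of SGD

**Theorem 1.** Suppose that Assumption 1 holds and $\delta\ge16D\gamma^2/\mu$. Run $\theta^{t+1}=\theta^t-\hat g_t/D$ with

$$T=\Big\lceil\frac D\mu\ln\frac4\delta\Big\rceil,\qquad N_m=\Big\lceil\frac{4Z^2D}{\mu\delta}\ln(6DT)\Big\rceil .$$

Then $L(\theta^T)-L^*\le\delta$ with probability at least $2/3$. The run uses $2DN_mT$ shots.

*Proof:* See Appendix B.

The parameter $\kappa$ compares the bias, of order $\gamma\sqrt D$, with the gradient norm guaranteed at error $\delta$, of order $\sqrt{\mu\delta}$. Theorem 1 covers the range in which the gradient dominates.

## IV. Impact of Strong Residual Noise

When $\kappa$ is large, the bias can cancel the gradient. Values of the loss, however, remain accurate to within $2\gamma$. It is thus enough to search a ball in which the loss drops by a large multiple of $\gamma$. At error $\delta$, a radius of order $\gamma/\sqrt{\mu\delta}=\kappa/\sqrt D$ suffices.

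### A. Estimating the Loss on a Ball

Fix $k>0$, and set $r=20k/\sqrt D$ and $\nu=\min\{1/2,\,20k/D\}$. Define

$$a_0(x)=\cos x,\qquad a_{\pm1}(x)=\tfrac12(1-\cos x\pm\sin x).$$

Draw $z\in\{0,\pm1\}^D$ with independent entries and probabilities $\pi_0=1-\nu$, $\pi_{\pm1}=\nu/2$. For a displacement $\xi$ from the center $\theta$, let

$$X(\xi)=Y(\theta+\tfrac\pi2z)\prod_{d=1}^D\frac{a_{z_d}(\xi_d)}{\pi_{z_d}} .\tag{2}$$

The circuit that is run does not depend on $\xi$, so one shot serves all displacements.

### B. Properties of the Loss Estimate

**Lemma 2.** If $\|\xi\|\le r$, then $\mathbb EX(\xi)=\widetilde L(\theta+\xi)$ and $\mathbb EX(\xi)^2\le Z^2W$, where $W=e^{100\min\{k,D\}}$.

*Proof:* See Appendix C.

### C. Convergence of Ball Search

Let $\mathcal N$ be a maximal $(\gamma/\sqrt D)$-separated subset of the ball $\|\xi\|\le r$. By comparing volumes, $|\mathcal N|\le(1+40k/\gamma)^D$. Each of the $T$ iterations of *ball search* has three steps.

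1. Around the center $\theta^t$, collect $J=\lceil8\ln(3T|\mathcal N|)\rceil$ groups of $\lceil4Z^2W/\gamma^2\rceil$ shots.
2. For each $\xi\in\mathcal N$, average (2) within each group and take the median of the $J$ averages.
3. Set $\theta^{t+1}=\theta^t+\xi$ for a $\xi$ with the smallest median.

**Theorem 2.** Suppose that Assumption 1 holds, $0<\gamma\le\delta/7$, and $k\ge\kappa$. After

$$T=\Big\lceil\frac1k\sqrt{\frac D\mu}\Big\rceil$$

iterations, ball search satisfies $L(\theta^T)-L^*\le\delta$ with probability at least $2/3$. Up to a logarithmic factor, each iteration uses $O(Z^2D\gamma^{-2}e^{100\min\{k,D\}})$ shots.

*Proof:* See Appendix D.

The condition $\delta\ge7\gamma$ involves neither $D$ nor $\mu$. The theorem also applies to exact QEM, since $\gamma$ is only an upper bound on the residual level. Taking $\gamma=\min\{\delta/7,\sqrt{\mu\delta/D}\}$ and $k=1$ gives the iteration count announced in Section I-B. These bounds count shots and iterations only. The classical search over $\mathcal N$ takes time exponential in $D$.

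## V. Limits for All Optimizers

### A. Erasing Part of the Loss

Write $\mathsf X,\mathsf Z$ for Pauli matrices. For a state $|\psi_0\rangle$ of $D$ *work qubits*, let

$$|\psi(\theta)\rangle=\exp\Big(-\tfrac i2\sum_d\theta_d\mathsf Z_d\Big)|\psi_0\rangle .$$

The next lemma shows that residual noise can erase a term of size $\gamma/2$ from the measurement statistics, while the known noise attenuates the rest by exactly $Z$.

**Lemma 3.** Fix $|\psi_0\rangle$, an integer $N$, and Hermitian operators with $\|O_1\|\le1/2$ and $\|O_2\|\le\gamma/2$. There is a random instance with loss

$$L(\theta)=\langle\psi(\theta)|O_1+O_2|\psi(\theta)\rangle$$

on which the transcript of every $N$-shot optimizer is within total variation distance $0.01$ of its transcript in the following *reference experiment*. Each outcome is $\pm1$, with conditional mean

$$\varsigma\,\langle\phi|O_1|\phi\rangle/Z .\tag{3}$$

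Here the sign $\varsigma$ and the unit vector $\phi$ are functions of the angles and strings chosen for that shot. These functions do not depend on $O_1$ or $O_2$.

For optimizers that insert no strings, $\mathcal F$ may instead be any prescribed Pauli channel of level exactly $\gamma$, acting on qubits disjoint from those of $\mathcal E$. It may then be disclosed to the optimizer.

*Proof:* See Appendix E.

A block of work qubits prepared in $(|0\cdots0\rangle+|1\cdots1\rangle)/\sqrt2$ evolves into

$$|\chi(y)\rangle=\big(e^{-iy/2}|0\cdots0\rangle+e^{iy/2}|1\cdots1\rangle\big)/\sqrt2,$$

where $y$ is the sum of its angles. We have $\langle\chi(y)|\chi(y')\rangle=\cos\frac{y-y'}2$. Both $\cos y$ and $\sin y$ are expectations of operators of norm one.

### B. A Hard Landscape

Let $M$ be even, with $64\le M\le D$. Form $M$ such blocks of $\lfloor D/M\rfloor$ qubits, with angle sums $y_1,\dots,y_M$. Define $\rho\in(0,\pi/2)$ by $\sin(\rho/2)=1/20$. For a hidden $\sigma\in\{\pm1\}^M$, put

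$$x_i=\rho-\sigma_iy_i,\qquad u_i=\sin^2\frac{x_i}2,\qquad w_{ij}=\sin^2\frac{x_i-x_j}2 .$$

Let $K$ be a sum of independent Bernoulli variables with means $u_i$. Let $\mathcal M$ be a uniformly random perfect matching of $\{1,\dots,M\}$. Define

$$Q=\prod_i(1-u_i),\qquad S=\mathbb E\sqrt{K/M},\qquad P=1-\mathbb E\prod_{\{i,j\}\in\mathcal M}\Big(1-\frac{w_{ij}}2\Big),$$

and

$$L_\sigma=-AQ+b\,(S+2P).\tag{4}$$

The term $-AQ$ is a narrow well at $x=0$. The term $bS$ is a shallow cone that leads into it. The term $2bP$ keeps the relevant sublevel set from wrapping around the torus, which would create saddle points. Noise will erase the last two terms and leave only the well.

**Lemma 4.** Let $0<b\le A/3$ and $\Pi_\sigma=\bigotimes_i|\chi(\sigma_i\rho)\rangle\langle\chi(\sigma_i\rho)|$. Then $L_\sigma$ is the expectation of $-A\Pi_\sigma+O_2$ for some $O_2$ with $\|O_2\|\le3b$. Its minimum is $-A$, and $L_\sigma(0)\le b/20$. Wherever $L_\sigma\le b/20$,

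$$\|\nabla_\theta L_\sigma\|^2\ge\frac{Db^2}{68M^2A}\,(L_\sigma+A).\tag{5}$$

*Proof:* See Appendix F.

### C. Lower Bounds

**Theorem 3.** There is an absolute constant $c>0$ such that, for every known channel $\mathcal E$:

(a) if $\kappa>4$ and $\delta<\gamma/4$, then $N^*=\infty$;

(b) in all cases, $N^*\ge cZ^2e^{c\min\{\kappa,D\}}$.

For optimizers that insert no strings, both statements hold with a prescribed and disclosed $\mathcal F$, as in Lemma 3.

*Proof:* See Appendix G.

In case (a), two losses with distant minimizers produce indistinguishable data. The exponential factor in (b) has a different origin: the data locate the minimizer, but only after a search among exponentially many candidates.

## VI. Impact of Quantum Error Mitigation

The preceding results combine into the main theorem.

**Theorem 4.** If $\delta<\min\{\gamma/4,\ D\gamma^2/(16\mu)\}$, then $N^*=\infty$. If $\delta\ge\min\{7\gamma,\ 16D\gamma^2/\mu\}$, then

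$$cZ^2e^{c\min\{\kappa,D\}}\ \le\ N^*\ \le\ Z^2e^{100\min\{\kappa,D\}}\operatorname{poly}(D,1/\mu,1/\delta).$$

*Proof:* The lower bounds are Theorem 3. If $\kappa\le1/4$, apply Theorem 1. Otherwise $\delta\ge7\gamma$, and we apply Theorem 2 with $k=\kappa$. Its prefactor is polynomial because $1/\gamma<4\sqrt{D/(\mu\delta)}$. ∎

Theorem 4 tells how accurately the noise must be known. An optimizer with $N<ce^{cD}$ shots can guarantee error $\delta$ only if $\kappa\le c^{-1}\ln(N/c)$, that is, only if

$$\delta\ge\frac{c^2D\gamma^2}{\mu\ln^2(N/c)} .$$

A residual level $\gamma\le\frac14\sqrt{\mu\delta/D}$ therefore suffices for SGD, and for large $D$ no optimizer with polynomially many shots tolerates more than a logarithmic multiple of it.

The theorem also shows how much QEM can save at errors that are attainable without it.

**Corollary 1.** Let the device noise be any known Pauli channel of level $0.01$ on a fixed set of qubits. Let $\delta=0.1$ and $\mu=1/D$. As $D\to\infty$, optimizers that insert no Pauli strings need $e^{\Theta(D)}$ shots in the worst case, and this many suffice. SGD with QEM needs $O(D^5\log D)$ shots.

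*Proof:* First regard the device noise as $\mathcal F$, with $\mathcal E=\mathrm{id}$. Then $\kappa=D/\sqrt{1000}$ and $\delta\ge7\gamma$. Theorems 2 and 3 give the first claim, since ball search inserts no strings in this case.

Next regard the noise as $\mathcal E$, with $\gamma=0$. Its per-gate error probability satisfies $D\epsilon\le-\ln0.99$. A Neumann series gives $\|q\|_1\le(1-2\epsilon)^{-1}$, so $Z\le(1-2D\epsilon)^{-1}<1.03$. Apply Theorem 1. ∎

## VII. Conclusions

Unmitigated noise creates two floors. Errors below order $\min\{\gamma,D\gamma^2/\mu\}$ cannot be guaranteed at all. Errors between $\gamma$ and $D\gamma^2/\mu$ can, at a cost exponential in $\min\{\kappa,D\}$. QEM removes both obstacles at the price $Z^2$, and this price is unavoidable in the worst case.

The lower bounds are black-box statements that use general observables and noiseless auxiliary qubits. Particular models can be easier. For example, global depolarization of the entire register does not move the minimizers. The constants have not been optimized, and it remains open whether Theorem 2 can be matched with comparable classical running time.

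## Appendix A: Proof of Lemma 1

Conjugation by $U_d(\theta_d)$ is a linear combination of $1,\cos\theta_d,\sin\theta_d$, which gives the first claim. Any function $f$ of this form satisfies

$$\partial_df(\theta)=\tfrac12\big[f(\theta+\tfrac\pi2e_d)-f(\theta-\tfrac\pi2e_d)\big].$$

Hence $\mathbb E\hat g=\nabla\widetilde L$, and all first and second partial derivatives of $f$ are bounded by $\sup|f|$. Taking $f=L$ gives the first two bounds.

Pauli channels commute, so the signed insertions cancel $\mathcal E$. Thus $\widetilde L$ is the expectation of $H$ when only $\mathcal F$ acts. Conditioning on whether a fault occurs gives $\widetilde L=(1-\gamma')L+\gamma'R$, with $\gamma'\le\gamma$ and $|R|\le1$. So $|\widetilde L-L|\le2\gamma$, and taking $f=\widetilde L-L$ gives the last bound. ∎

## Appendix B: Proof of Theorem 1

Given the past, each entry of $\hat g_t$ is an average of $2N_m$ independent variables in $[-Z,Z]$. By Hoeffding's inequality, it deviates from its mean by more than $\sqrt{\mu\delta/(4D)}$ with probability at most

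$$2e^{-N_m\mu\delta/(4DZ^2)}\le\frac1{3DT}.$$

With probability at least $2/3$, no such deviation occurs in the run. The bias has norm at most $2\gamma\sqrt D\le\sqrt{\mu\delta}/2$. On this event, therefore, $\|\hat g_t-\nabla L(\theta^t)\|^2\le\mu\delta$ for all $t$.

Write $\Delta_t=L(\theta^t)-L^*$. As in the usual analysis of biased descent [4], smoothness and the PL inequality give

$$\Delta_{t+1}\le\Delta_t-\frac{\|\nabla L(\theta^t)\|^2}{2D}+\frac{\|\hat g_t-\nabla L(\theta^t)\|^2}{2D}\le\Big(1-\frac\mu D\Big)\Delta_t+\frac\mu D\cdot\frac\delta2 .$$

By induction $\Delta_t\le\max\{\Delta_0,\delta\}$, so Assumption 1 applies at every step. Since $\Delta_0\le2$, we obtain $\Delta_T\le2e^{-\mu T/D}+\delta/2\le\delta$. ∎

## Appendix C: Proof of Lemma 2

The identity $f(x)=\sum_{j\in\{0,\pm1\}}a_j(x)f(j\pi/2)$ holds for $f=1,\cos,\sin$. Applying it in each coordinate of $\xi\mapsto\widetilde L(\theta+\xi)$ proves unbiasedness. By independence,

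$$\mathbb EX(\xi)^2\le Z^2\prod_d\Big(\frac{\cos^2\xi_d}{1-\nu}+\frac{2(1-\cos\xi_d)}\nu\Big).$$

If $k\le D/40$, then $\nu=20k/D$. Each factor is at most $1+2\nu+\xi_d^2/\nu$, so the product is at most $\exp(2\nu D+r^2/\nu)=e^{60k}\le W$.

If $k>D/40$, then $\nu=1/2$. Each factor is at most $10$, and $10^D\le W$. ∎

## Appendix D: Proof of Theorem 2

Fix an iteration and a point $\xi\in\mathcal N$. By Lemma 2 and Chebyshev's inequality, each group average is within $\gamma$ of $\widetilde L(\theta^t+\xi)$ with probability at least $3/4$. By Hoeffding's inequality, the median misses this interval with probability at most $e^{-J/8}$. A union bound and Lemma 1 show that, with probability at least $2/3$, all medians in all iterations are within $3\gamma$ of the corresponding values of $L$. Assume this event.

Since $L$ is $\sqrt D$-Lipschitz, restricting the ball to $\mathcal N$ costs at most $\gamma$. Therefore

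$$L(\theta^{t+1})\le\min_{\|\xi\|\le r}L(\theta^t+\xi)+7\gamma .\tag{6}$$

We next use the standard path-length argument for PL functions [17]. Suppose that $\theta^t$ lies in the set of Assumption 1, and follow the negative gradient at unit speed. The path stays in this set. Until it reaches a minimizer, $\sqrt{L-L^*}$ decreases at rate

$$\frac{\|\nabla L\|}{2\sqrt{L-L^*}}\ge\sqrt{\mu/2}.$$

Set $\Delta_t=L(\theta^t)-L^*$, $h_t=\sqrt{\max\{\Delta_t,\delta\}}$, and $\lambda=r\sqrt{\mu/2}=10\sqrt2\,k\sqrt{\mu/D}$. Then (6) yields

$$\Delta_{t+1}\le\max\{h_t-\lambda,0\}^2+7\gamma .$$

If $h_t\le\lambda$, then $\Delta_{t+1}\le7\gamma\le\delta$. Otherwise, we use $\lambda h_t\ge\lambda\sqrt\delta\ge14\gamma$, which follows from $k\ge\kappa$, to get

$$\Delta_{t+1}\le h_t^2-\lambda h_t+\tfrac12\lambda h_t\le(h_t-\lambda/4)^2 .$$

In both cases $h_{t+1}\le\max\{\sqrt\delta,\ h_t-\lambda/4\}$. In particular, the iterates remain in the set of Assumption 1. Since $h_0\le\sqrt2$ and $T\lambda/4>\sqrt2$, we conclude that $h_T=\sqrt\delta$. ∎

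## Appendix E: Proof of Lemma 3

*The circuit.* Let $\mathcal E$ and $\mathcal F$ act on two separate registers, both disjoint from the work qubits. Gate $V_1$ prepares $|\psi_0\rangle$, and $G_d=\mathsf Z_d$. In addition, each $V_d$ swaps the two noisy registers with fresh noiseless qubits, and then maximally entangles the noisy registers with further fresh qubits. This creates $D$ entangled pairs for each channel. Pair $d$ is exposed to noise once, after gate $d$.

The Bell basis of a pair is labeled by the Pauli string acting on one of its halves. The gates just described are Clifford gates, and they do not couple the pairs to the work qubits. Hence the final labels of the $d$th pairs are

$$\ell_d=f_d+s_d,\qquad \ell'_d=f'_d+s'_d .$$

Here $f_d,f'_d$ are the independent faults of $\mathcal E,\mathcal F$, and the offsets $s_d,s'_d$ are determined by the inserted strings. The work qubits end in a pure state $\phi$ determined by the optimizer's choices.

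*The observable.* Put $\varphi=(q*\operatorname{sgn}q)/\|q\|_1$. Then

$$|\varphi|\le1,\qquad\varphi(0)=1,\qquad p*\varphi=\operatorname{sgn}q/\|q\|_1 .\tag{7}$$

Define two operators that are diagonal in the Bell bases. The first is $\Gamma=\prod_d\varphi(\ell_d)$. The second, $\Xi$, equals

- $1$ if $\ell'=(\ell'_1,\dots,\ell'_D)$ is zero;
- $-(1-\gamma)/\gamma$ if $\ell'$ is a nonzero fault pattern of positive probability under $\mathcal F$;
- $0$ otherwise.

When $\gamma=0$, we have $O_2=0$ and omit $\mathcal F$ and $\Xi$. The operator

$$\bar H=(O_1\otimes I+O_2\otimes\Xi)\otimes\Gamma$$

has norm at most one. Using one more idle qubit, set

$$H=\bar H\otimes\mathsf Z+(I-\bar H^2)^{1/2}\otimes\mathsf X .$$

Then $H^2=I$, so the outcomes are $\pm1$. The idle qubit always remains in a computational basis state, so $\langle H\rangle=\pm\langle\bar H\rangle$. With no noise and no insertions, the sign is positive and all labels vanish. This gives the required loss.

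*The statistics.* By (7), $\mathbb E\,\Gamma=\prod_d\operatorname{sgn}q(s_d)/Z$. A shot therefore has mean

$$\frac\varsigma Z\Big(\langle\phi|O_1|\phi\rangle+\langle\phi|O_2|\phi\rangle\,\mathbb E\,\Xi\Big).$$

Let $\mathcal F$ have level exactly $\gamma$. If all $s'_d$ vanish, then $\mathbb E\,\Xi=(1-\gamma)-\gamma\cdot(1-\gamma)/\gamma=0$. This proves the claim for optimizers that insert no strings.

For general optimizers, let the only possible fault of $\mathcal F$ be a string $v$, drawn once and uniformly from the nonzero strings on $n'$ qubits. If some $s'_d\notin\{0,v\}$, then $\ell'_d\notin\{0,v\}$ and $\Xi=0$. Thus (3) holds unless $s'_d=v$ for some $d$.

Couple the real and reference experiments until this first happens. The reference transcript is independent of $v$, so the coupling fails with probability at most $ND/(4^{n'}-1)$. Choose $n'$ so that this is at most $0.01$. ∎

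## Appendix F: Proof of Lemma 4

*Realization.* A unitary independent of $\theta$ maps $|\chi(y_i)\rangle$ to $|\chi(x_i)\rangle$: flip all qubits of the block if $\sigma_i=1$, then rotate one of them by $\rho$. Measure each block in the basis $|\chi(0)\rangle,|\chi(\pi)\rangle$. The number of outcomes of the second kind has the law of $K$. Hence $Q=\langle\Pi_\sigma\rangle$, and $S$ is the expectation of an operator between $0$ and $I$.

The same holds for $P$. Indeed, a swap test on blocks $i,j$ fails with probability $w_{ij}/2$, so $P$ is the probability that some swap test along $\mathcal M$ fails. This gives $\|O_2\|\le3b$.

The minimum $-A$ is attained at $x=0$. At $\theta=0$, all $x_i$ equal $\rho$. There $P=0$, and $S\le1/20$ by Jensen's inequality, so $L_\sigma(0)\le b/20$.

*Preliminary bounds.* Let $m=\sum_iu_i$ and $\Delta=L_\sigma+A$. We have $1-Q\le m$ and $S\le m$. Also $w_{ij}\le2(u_i+u_j)$, which gives $2P\le2m$. Since $3b\le A$,

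$$\Delta\le2A\min\{1,m\}.\tag{8}$$

Hölder's inequality gives $\mathbb EK\le(\mathbb E\sqrt K)^{2/3}(\mathbb EK^2)^{1/3}$. As $\mathbb EK^2\le m+m^2$,

$$\sqrt M\,S\ge\frac m{\sqrt{1+m}}\ge\sqrt m-\frac12 .\tag{9}$$

*A direction of ascent.* Where $Q>0$, put $t_i=\tan(x_i/2)$ and write $\dot f=\sum_it_i\,\partial f/\partial x_i$. Then $\dot u_i=u_i$ and $t_i^2=u_i/(1-u_i)$. It follows that

$$\dot Q=-Q\|t\|^2,\qquad \dot S=\frac{\mathbb E\big[K(\sqrt K-\sqrt{K-1})\big]}{\sqrt M}\ge\frac S2,\tag{10}$$

where the term $K=0$ contributes zero. The formula for $\dot S$ is obtained by differentiating in each Bernoulli mean and summing. Further,

$$\dot w_{ij}=\frac{(t_i-t_j)^2(1+t_it_j)}{(1+t_i^2)(1+t_j^2)} .$$

This is negative only if $\omega=-t_it_j>1$. In that case the denominator is at least $(1+\omega)^2$. Using $(\omega-1)/(1+\omega)^2\le1/8$ and $(t_i-t_j)^2\le2(t_i^2+t_j^2)$, we find $\dot w_{ij}\ge-(t_i^2+t_j^2)/4$.

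By the product rule, $2\dot P$ is an average over matchings of sums of the $\dot w_{ij}$ with coefficients in $[0,1]$. Hence

$$2\dot P\ge-\tfrac14\|t\|^2,\qquad\text{and }\ \dot P\ge0\ \text{ if all }|t_i|\le1 .\tag{11}$$

Now fix a point with $L_\sigma\le b/20$. We may assume $m>0$, since otherwise $\Delta=0$.

*Case 1: $AQ>b/3$.* By (10) and (11),

$$\dot L_\sigma\ge(AQ-b/4)\|t\|^2\ge b\|t\|^2/12 .$$

Since $\|t\|^2\ge m$, the Cauchy–Schwarz inequality and (8) give

$$\|\nabla_xL_\sigma\|^2\ge\frac{b^2m}{144}\ge\frac{b^2\Delta}{288A}.$$

*Case 2: $AQ\le b/3$.* Here $S+2P\le1/3+1/20<0.39$. Also $Q\le1/9$, so $m\ge8/9$.

We claim that all $u_i<1/2$. Suppose instead that $u_i\ge1/2$. The identity $\sin^2\alpha-\sin^2\beta=\sin(\alpha+\beta)\sin(\alpha-\beta)$ gives $w_{ij}\ge u_i-\sqrt{u_j}$. The partner of $i$ in $\mathcal M$ is uniform, so

$$2P\ge\frac1{M-1}\sum_{j\ne i}w_{ij}\ge\frac12-\sqrt{\frac m{M-1}} .$$

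Combining this with (9), $m\le M$ and $M\ge64$,

$$S+2P\ge\frac12-\frac1{2\sqrt M}-\Big(\sqrt{\frac M{M-1}}-1\Big)>0.42,$$

a contradiction.

Consequently all $|t_i|<1$, and $\|t\|^2\le2m$. By (10) and (11), $\dot L_\sigma\ge bS/2$. Using (9), $m\ge8/9$ and (8) in turn,

$$\|\nabla_xL_\sigma\|^2\ge\frac{b^2S^2}{8m}\ge\frac{b^2m}{8M(1+m)}\ge\frac{b^2}{17M}\ge\frac{b^2\Delta}{34MA}.$$

The final bound also holds in Case 1, because $34M\ge288$. Lastly, $\|\nabla_\theta L_\sigma\|^2=\lfloor D/M\rfloor\,\|\nabla_xL_\sigma\|^2$ and $\lfloor D/M\rfloor\ge D/(2M)$. This proves (5). ∎

## Appendix G: Proof of Theorem 3

All instances below start at $\theta^0=0$ and are built by Lemma 3. Using the last part of that lemma gives the version with a prescribed $\mathcal F$.

*Part (a).* Use a single block, with $y=\sum_d\theta_d$. Let $A=\max\{2\mu/D,\gamma/2\}\le1/2$, and choose $\alpha\in(0,\pi/2]$ with $A\sin\alpha=\gamma/2$. Consider

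$$L_\pm=-A\cos(y\mp\alpha)=-A\cos\alpha\cos y\mp\tfrac\gamma2\sin y .\tag{12}$$

The initial error is

$$A(1-\cos\alpha)\ge\frac{\gamma^2}{8A}=\min\Big\{\frac\gamma4,\frac{D\gamma^2}{16\mu}\Big\}>\delta .$$

On the initial sublevel set, $\cos(y\mp\alpha)\ge0$. Hence Assumption 1 holds:

$$\|\nabla L_\pm\|^2=DA\big(1+\cos(y\mp\alpha)\big)(L_\pm+A)\ge2\mu(L_\pm+A).\tag{13}$$

Let $O_1$ and $O_2$ represent the two terms on the right of (12). The reference experiment is then the same for both signs. Success requires $y\in(0,2\alpha)$ for one sign and $y\in(-2\alpha,0)$ for the other, modulo $2\pi$. These sets are disjoint. The average success probability is thus at most $0.51$, whatever $N$ is.

*A comparison with fair coins.* Call *null experiment* the one in which all outcomes are independent fair signs. The relative entropy of a fair sign with respect to a sign of mean $\beta$ is $-\frac12\ln(1-\beta^2)$, which is at most $\beta^2$ for $|\beta|\le1/2$. By the chain rule and Pinsker's inequality, the total variation distance between the null and reference transcripts is at most

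$$\Big(\frac1{2Z^2}\sum_{j=1}^N\mathbb E_{\rm null}\langle\phi_j|O_1|\phi_j\rangle^2\Big)^{1/2}.\tag{14}$$

*Part (b), bounded exponent.* Take $L_\pm=\mp\frac12\sin y$, with $O_2=0$. Assumption 1 follows from (13) with $A=1/2$ and $\alpha=\pi/2$, and the two success sets are again disjoint. By (14), the average success probability is at most $0.51+\sqrt{N/(8Z^2)}$. Hence $N^*\ge Z^2/6$. For a small enough $c$, this proves (b) whenever $\min\{D,\kappa/100\}<1200$.

*Part (b), large exponent.* Suppose that $\min\{D,\kappa/100\}\ge1200$. By part (a), we may assume $\delta\ge\gamma/4$. Let $M$ be the largest even integer not exceeding $\min\{D,\kappa/100\}$. Take (4) with $A=2\delta$, $b=\gamma/6$, and $\sigma$ uniformly random. Then $b\le A/3$, $A\le1/2$ and $3b=\gamma/2$, so Lemmas 3 and 4 apply with $O_1=-A\Pi_\sigma$.

The constant in (5) equals $\mu\kappa^2/(4896M^2)$, which is at least $2\mu$. Both $L_\sigma(0)$ and $L^*+\delta$ are at most $b/20$. Thus Assumption 1 holds.

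The average of the projectors onto $|\chi(\rho)\rangle$ and $|\chi(-\rho)\rangle$ has norm $(1+\cos\rho)/2=1-1/400$. Therefore

$$\|\mathbb E_\sigma\Pi_\sigma\|\le\zeta:=e^{-M/400}\le1/20 .$$

In the null experiment, the vectors $\phi_j$ and the output $\hat\theta$ are independent of $\sigma$. Success requires $Q(\hat\theta)\ge1/2$, which has probability at most $2\zeta$ by Markov's inequality. Moreover, $\mathbb E_\sigma\langle\phi_j|O_1|\phi_j\rangle^2\le A^2\zeta$.

Averaging (14) over $\sigma$ with Jensen's inequality, the success probability in the real experiment is at most

$$2\zeta+0.01+\sqrt{\frac{NA^2\zeta}{2Z^2}} .$$

For this to reach $2/3$, the square root must exceed $1/2$. Hence

$$N^*\ge\frac{Z^2}{8\delta^2}\,e^{M/400}.$$

Since $M\ge\min\{\kappa,D\}/200$, part (b) follows. ∎
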